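# An R-quadratically convergent inexact SQP method for analytic solutions of DAE optimal control problems without index assumptions

Claude

*Autonomous unpublished manuscript*

## SUMMARY

We consider equality constrained optimal control problems for fully implicit differential algebraic equations (DAEs) whose data and optimal trajectory are real analytic. We construct an inexact sequential quadratic programming (SQP) method that converges locally R-quadratically without any assumption on the index of the DAE or the ranks of its Jacobians. The model may have singular points and redundant equations, and Lagrange multipliers need not exist even as distributions. We assume second order conditions at the solution. If the linearized constraints have a finite dimensional kernel, these consist of stationarity, a second order constraint qualification, and positivity of the second variation. Otherwise, a weak coercivity condition is added, which is automatic if the costate is analytic.

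The method needs a sufficiently small bound on the initial error, but no index reduction, consistent initialization, or rank decision. It reaches accuracy $\varepsilon$ with $O(\log\varepsilon^{-1}\log\log\varepsilon^{-1})$ evaluations of the model and its first two derivatives. The proof rests on a stability estimate that holds for every linear DAE with analytic coefficients.

KEY WORDS: optimal control; inexact SQP methods; differential algebraic equations; higher index; singular points; DAE relaxation

## 1. INTRODUCTION

Direct methods replace an optimal control problem by a nonlinear program, which is then solved by a Newton-type iteration. If the model is a DAE, the iterates generally violate its algebraic consistency conditions. Bock, Eich, and Schlöder [1] and Leineweber [2] therefore relax the DAE, so that consistency is required only in the limit. Houska and Diehl [3] let the relaxation decay on a time scale proportional to the current inconsistency. They show that the sensitivities with respect to the algebraic node values can then be omitted without losing quadratic convergence. Their analysis is for semi-explicit DAEs of index one.

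Here, we ask how much of the structure of a DAE is needed for quadratic convergence. Established approaches to higher index problems use hidden constraints, derivative arrays with constant ranks, or a special form of the equations [4–6]. Overdetermined least-squares collocation avoids index reduction, and Hanke, März, and Tischendorf have analyzed it for regular higher index DAEs [7, 8]. Collocation has also been analyzed for index-one DAEs with a singularity of the first kind [9].

In optimal control, spectral convergence is known for ordinary differential equations under a coercivity condition [10]. The integrated residual method of Neuenhofen and Kerrigan [11], recently adapted to multiple shooting [12], admits general DAEs, inequalities, and nonsmooth solutions. Its guarantees concern the objective and the constraint residual, but not the error of the trajectory or the speed of the iteration. Marsh, Karpenko, and Gong [13] solve high index control problems numerically by pseudospectral methods and call for a new theory of what makes a DAE difficult. We are not aware of a convergence theorem for a Newton-type method that dispenses with index and rank assumptions altogether.

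We prove such a theorem for analytic solutions, in two steps. First, we show that every linear DAE with analytic coefficients is stable up to a factor that is subexponential in the polynomial degree. This holds even if the DAE has no finite perturbation index. The estimate is a quantitative counterpart of the index theorems of Komatsu and Malgrange [14, 15]. It uses a diagonal form known from the theory of time-varying linear systems [16].

Second, we construct an SQP method that relaxes the linearized DAE along the whole horizon and computes the relaxation together with the step. Under the second order conditions in Assumption 2.1, it converges locally R-quadratically. The idea of compensating a loss of regularity by fast convergence comes from Nash–Moser theory [17, 18]. The damping terms follow stabilized SQP and Levenberg–Marquardt methods [19, 20]. In those theories, an approximate inverse or an error bound is a hypothesis or comes from finite dimensionality. Here, the corresponding estimate is derived from analyticity.

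Section 2 states the problem and explains why the relaxation of [3] does not carry over to index two. Section 3 contains the linear theory, and Section 4 the method and its convergence proof. Section 5 discusses three examples, and Section 6 concludes.

## 2. DAE OPTIMIZATION PROBLEMS WITHOUT AN INDEX

Let $I=[-1,1]$. We consider problems of the form

$$
\begin{aligned}
\underset{y(\cdot)}{\text{minimize}}\quad & J(y):=\int_I f_0(t,y,\dot y)\,dt+r_0(y(-1),y(1))\\
\text{subject to:}\quad & 0=f(t,y(t),\dot y(t))\qquad \forall t\in I,\\
&0=r(y(-1),y(1)).
\end{aligned}\tag{1}
$$

The function $y:I\to\mathbb R^n$ collects the differential states, algebraic states, controls, and parameters. The numbers of components of $f$ and $r$ are arbitrary. A problem with several stages takes this form if we map each stage to $I$, stack the unknowns, and include the matching conditions in $r$. Parameters and piecewise constant controls are described by equations $\dot u=0$. Thus, analyticity will only be needed on each closed stage.

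We write $\mathcal A$ for the real analytic functions on $I$, $|\cdot|$ for the Euclidean norm, and $\|\cdot\|$ for the norm of $L^2(I)$. The space $H^{-s}$ is the dual of $H_0^s(I)$.

Let $H(y):=(f(\cdot,y,\dot y),r(y(-1),y(1)))$, and let $y^*$ be feasible. The symbols $J'$, $J''$, and $H''$ denote derivatives at $y^*$. The linearized constraints are

$$
Lx:=H'(y^*)x=(Dx,Bx),\qquad Dx=f_{\dot y}\dot x+f_yx,
$$

where $B$ is the linearization of $r$. Their analytic kernel is $\mathcal K:=\{v\in\mathcal A^n: Lv=0\}$.

**Assumption 2.1**
The feasible trajectory $y^*$ belongs to $\mathcal A^n$. The functions $f_0,f$ are analytic near $\{(t,y^*(t),\dot y^*(t)):t\in I\}$, and $r_0,r$ are analytic near $(y^*(-1),y^*(1))$. Moreover:

- **(A1)** For every $v\in\mathcal K$, we have $J'v=0$, and there is a $w\in\mathcal A^n$ with $Lw+H''(v,v)=0$.
- **(A2)** The second variation $Q(v):=J''(v,v)+J'w$ is positive for all $v\in\mathcal K\setminus\{0\}$.
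- **(A3)** There are an integer $s\ge0$ and a linear differential operator $G$ with coefficients in $\mathcal A$ such that $\mathcal K_1:=\{v\in\mathcal K:Gv=0\}$ is finite dimensional and
$$\|Gv\|_{H^{-s}}^2\le Q(v)\qquad\forall v\in\mathcal K.$$

By (A1), the map $Lw\mapsto J'w$ is a well-defined linear functional on the range of $L$. By polarization, this range contains $H''(v,\tilde v)$ for all $v,\tilde v\in\mathcal K$. Hence, $Q$ is a well-defined quadratic form.

*Remark 2.1*

(i) Suppose that every $v\in\mathcal K$ is tangent to an analytic family of feasible trajectories. Then (A1) and $Q\ge0$ are necessary for optimality. The operator $L$ need not be surjective.

(ii) If $\mathcal K$ is finite dimensional, (A3) holds with $G=0$. In particular, consider the index-one problems of [3] with piecewise constant controls, analytic data, and an objective as in (1). They satisfy Assumption 2.1 whenever the shooting problem satisfies the linear independence constraint qualification and the second order sufficient condition. The form $Q$ is then the reduced Hessian.

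(iii) Suppose that the control part $v_u$ determines $v\in\mathcal K$ up to finitely many constants. Then (A3) follows from $Q(v)\ge c\|v_u\|^2_{H^{-s}}$ with any $c>0$ and any $s$. Proposition 3.1 gives a case in which no estimate has to be checked.

The key property in [3] is that an inconsistency $\gamma$ changes the end value of the relaxed DAE only by $O(|\gamma|^2)$, for a relaxation function $\vartheta$ that does not depend on the model. At index two, no such function exists.

**Proposition 2.1**
Let $\vartheta(\gamma,\cdot)\in H^1(0,1)$ satisfy $\vartheta(\gamma,0)=\gamma$. Consider the relaxed DAEs

$$
\dot x_1=z,\qquad \dot x_2=b(t)x_1+\kappa z^2,\qquad 0=x_1-\vartheta(\gamma,t),\qquad x(0)=(\gamma,0).
$$

There are a polynomial $b$ and a $\kappa\in\{0,1\}$ for which $x_2(1)$ is not $O(\gamma^2)$ as $\gamma\to0$.

*Proof*
We have $x_2(1)=\int_0^1(b\vartheta+\kappa\dot\vartheta^2)\,dt$. Suppose that this is always $O(\gamma^2)$. The case $b=0$, $\kappa=1$ shows that $\vartheta(\gamma,\cdot)/\gamma$ is bounded in $H^1$. Along a sequence $\gamma\to0$, it therefore converges uniformly to a function $\psi$ with $\psi(0)=1$. The case $\kappa=0$ shows that $\psi$ is orthogonal to all polynomials, which is a contradiction. □

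For this reason, the method in Section 4 does not prescribe the shape of the relaxation.

## 3. PROPERTIES OF LINEAR ANALYTIC DAES

For $\delta\ge0$, let $E_\delta:=\{\cos(\alpha+i\beta):\alpha\in\mathbb R,\ |\beta|\le\delta\}$ be the closed Bernstein ellipse. We set $\|x\|_\delta:=\max_{E_\delta}|x|$ if $x$ extends holomorphically to a neighborhood of $E_\delta$, and $\|x\|_\delta:=\infty$ otherwise. For $0\le\delta'<\delta$,

$$
\operatorname{dist}(E_{\delta'},\partial E_\delta)=\cosh\delta-\cosh\delta'\ge\tfrac12(\delta-\delta')^2.\tag{2}
$$

Let $\mathcal M$ be the quotient field of $\mathcal A$. Its elements are meromorphic near $I$ and have finitely many poles in $I$. The letter $C$ denotes constants that may change from line to line. We begin with a scalar equation.

**Lemma 3.1**
Let $P$ be a monic scalar differential operator with coefficients in $\mathcal M$. Let $a\neq0$ be a real polynomial whose zeros lie in $I$ and include all poles of these coefficients in $I$. Set $Z:=\{\zeta\in a^{-1}\mathcal A:P\zeta=0\}$. Then there are a linear map $\pi:a^{-1}\mathcal A\to Z$ and constants $\delta_0,C,q>0$ such that

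$$
\|a(\xi-\pi\xi)\|_\delta\le\exp(C\delta^{-q})\,\|aP\xi\|_\delta
$$

for all $\xi\in a^{-1}\mathcal A$ and $0<\delta\le\delta_0$.

*Proof*
If $P$ has order zero, take $\pi=0$. Otherwise, let $p$ be its order and write $[\xi]:=(\xi,\dot\xi,\dots,\xi^{(p-1)})$. Let $S$ be the zero set of $a$, and choose $\delta_0\le1$ such that the coefficients of $P$ are holomorphic near $E_{\delta_0}$ except at $S$.

Fix $t_0\in(-1,1)\setminus S$ and set $Z_0:=\{[\zeta](t_0):\zeta\in Z\}\subset\mathbb R^p$. We define $\pi\xi$ as the element of $Z$ for which $[\pi\xi](t_0)$ is the orthogonal projection of $[\xi](t_0)$ onto $Z_0$. Replacing $\xi$ by $\xi-\pi\xi$, we may assume that $c:=[\xi](t_0)\in Z_0^\perp$.

Let $\beta:=\|aP\xi\|_\delta$ be finite. The differential equation continues $\xi$ along every path in the annulus $E_\delta\setminus I$, and slightly beyond its outer boundary. The continuation is single valued, because $\xi$ is single valued near $I$. Hence, $a\xi$ is holomorphic near $E_\delta$.

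Let $\Gamma_\delta$ be the path that runs from $t_0$ vertically up to $\partial E_\delta$, once around this ellipse, and back to $t_0$. Let $\zeta_c$ be the solution of $P\zeta_c=0$ with $[\zeta_c](t_0)=c$, continued along $\Gamma_\delta$. The path has bounded length. By (2), the coefficients of $P$ and the function $1/a$ are bounded on it by $C\delta^{-q}$ for some $q$. Gronwall's lemma gives

$$
\big|[\xi]-[\zeta_c]\big|\le K\beta,\qquad \big|[\zeta_c]\big|\le K|c|\qquad\text{along }\Gamma_\delta,\tag{3}
$$

where $K:=\exp(C\delta^{-q})$.

To estimate $c$, we introduce the linear maps

$$
\Lambda_{-1}c:=[\zeta_c](\text{end of }\Gamma_\delta)-c,\qquad
\Lambda_jc:=\int_{\Gamma_\delta}t^ja(t)\zeta_c(t)\,dt\quad(j\ge0).
$$

They do not depend on $\delta$, because the paths $\Gamma_\delta$ are homotopic in $E_{\delta_0}\setminus S$ with fixed end points. The same expressions vanish if $\zeta_c$ is replaced by $\xi$. Thus, (3) implies $|\Lambda_jc|\le C_jK\beta$.

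Suppose that a vector $\tilde c\in\mathbb R^p$ is annihilated by all $\Lambda_j$. Then $a\zeta_{\tilde c}$ is single valued on the annulus. By Cauchy's formula, it is the sum of a function holomorphic inside the ellipse and a function holomorphic on $\mathbb C\setminus I$ that vanishes at infinity. The Laurent coefficients of the second function at infinity are multiples of the numbers $\Lambda_j\tilde c$, so this function is zero. Hence, $a\zeta_{\tilde c}$ extends across $I$. The extension is real near $t_0$ and thus on $I$, which shows that $\tilde c\in Z_0$.

Since $Z_0^\perp$ is finite dimensional, finitely many of the $\Lambda_j$ already have trivial common kernel on it. Therefore, $|c|\le CK\beta$. Now (3) gives $|a\xi|\le CK^2\beta$ on $\partial E_\delta$, and the maximum principle completes the proof. □

The next theorem makes no assumption on the size, rank, or solvability of the system.

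**Theorem 3.1**
Let $D$ be any matrix of linear differential operators with $n$ columns and coefficients in $\mathcal A$. Let $Bx=B_-x(-1)+B_+x(1)$ and $L=(D,B)$. Then there are a linear map $R:\mathcal A^n\to\mathcal A^n$ and constants $\delta_0,C,q>0$ such that $LRx=Lx$ and

$$
\|Rx\|_{\delta'}\le\exp(Ch^{-q})\big(\|Dx\|_\delta+|Bx|\big),\qquad h:=\min\{\delta',\delta-\delta'\},\tag{4}
$$

for all $x\in\mathcal A^n$ and $0<\delta'<\delta\le\delta_0$.

*Proof*
*Step 1: diagonal form.* The ring of scalar differential operators with coefficients in $\mathcal M$ admits division with remainder from both sides. We move a nonzero entry of $D$ of lowest order to the upper left corner and reduce its row and column by division. Whenever a nonzero remainder occurs, we repeat this with the remainder, which has lower order. Continuing with the remaining block, we obtain matrices $U,V$, invertible over this ring, with

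$$
UDV=\begin{pmatrix}P&0\\0&0\end{pmatrix},\qquad P=\operatorname{diag}(P_1,\dots,P_\rho),
$$

where the $P_i$ are monic. Split $V=(V_1,V_2)$ accordingly. Let $T_1,T_2$ be the block rows of $V^{-1}$, and let $U_1$ be the first block row of $U$. Then

$$
V_1T_1+V_2T_2=\mathrm{id},\qquad PT_1=U_1D,\qquad DV_2=0,\tag{5}
$$

and $DV_1\zeta=0$ whenever $P\zeta=0$.

*Step 2: a meromorphic solution.* Choose a real polynomial $a$ with zeros in $I$ that vanishes at all poles in $I$ of the operators above, and for which $aT_1$ and $aU_1$ have analytic coefficients. Choose a power $b$ of $a$ such that the composition $bV_1a^{-1}$ has analytic coefficients. We take $\delta_0$ so small that these coefficients are holomorphic near $E_{\delta_0}$.

For $x\in\mathcal A^n$, put $\xi:=T_1x$, apply Lemma 3.1 to each component, and set

$$R_1x:=V_1(\xi-\pi\xi)\in b^{-1}\mathcal A^n.$$

By (5), $DR_1x=Dx$ and $aP\xi=aU_1Dx$. We use Lemma 3.1 on the ellipse with parameter $(\delta+\delta')/2$, and Cauchy's estimate with (2) before and after it. This gives

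$$
\|bR_1x\|_{\delta'}\le\exp(Ch^{-q})\|Dx\|_\delta.\tag{6}
$$

*Step 3: poles and boundary values.* Write $z\in b^{-1}\mathcal A^n$ as $z=z_{\rm pol}+z_{\rm reg}$, where $z_{\rm pol}$ is the sum of its principal parts. The map $\Phi z:=(z_{\rm pol},Bz_{\rm reg})$ has finite dimensional range. It depends only on finitely many Taylor coefficients of $bz$ at points of $I$, so $|\Phi z|\le Ch^{-C}\|bz\|_{\delta'}$.

Let $\mathcal N:=\{z\in b^{-1}\mathcal A^n:Dz=0\}$, and fix a linear right inverse $\Psi:\Phi(\mathcal N)\to\mathcal N$ of $\Phi$. Since $x-R_1x\in\mathcal N$, we may define

$$
Rx:=R_1x+\Psi\Phi(x-R_1x).
$$

Then $DRx=Dx$ and $\Phi Rx=\Phi x=(0,Bx)$. Hence, $Rx$ is analytic and $LRx=Lx$.

The range of $\Psi$ is finite dimensional. After decreasing $\delta_0$, the map $b\Psi$ is therefore bounded with respect to $\|\cdot\|_{\delta_0}$. As $\Phi(x-R_1x)=(0,Bx)-\Phi R_1x$, estimate (6) yields (4) with $bRx$ in place of $Rx$. We divide by $b$ on $\partial E_{\delta'}$, use (2), and apply the maximum principle. □

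*Remark 3.1*
The function $x-Rx$ lies in the analytic kernel of $L$. Thus, (4) bounds the distance to this kernel by the residual. The map $R$ is used only in the analysis and is never computed.

The diagonal form also shows that (A3) is automatic if the costate is analytic up to finitely many impulses.

**Proposition 3.1**
Let all parts of Assumption 2.1 except (A3) hold. Suppose that $J'+\Lambda L=0$ on $\mathcal A^n$ for a functional

$$
\Lambda(z,\beta)=\int_I\lambda^Tz\,dt+\nu^T\beta+\Lambda_0z,
$$

where $\lambda$ is analytic and $\Lambda_0z$ is a finite linear combination of point values of $z$ and its derivatives. Then (A3) holds.

*Proof*
The bilinear form of $Q$ is $J''+\Lambda H''$. We use the notation of the preceding proof. Let $a_1\ne0$ be a real polynomial that vanishes at $\pm1$, at the zeros of $a$, and at the points used by $\Lambda_0$. Put $X\psi:=V_2(a_1^k\psi)$.

The order of $X$ does not depend on $k$. For large $k$, its coefficients are analytic and vanish to any prescribed order at these points. Then $X\psi\in\mathcal K$ for all analytic $\psi$, and all point terms in $Q(v,X\psi)$ vanish. Integration by parts, which produces no boundary terms, gives

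$$
Q(v,X\psi)=\int_I(Gv)^T\psi\,dt\qquad\forall v\in\mathcal K
$$

for a differential operator $G$ with analytic coefficients. Moreover, $Q(X\psi)\le C\|\psi\|_{H^s}^2$ for some $s$. The Cauchy–Schwarz inequality for $Q$ and the density of polynomials in $H^s$ give $\|Gv\|_{H^{-s}}^2\le CQ(v)$. We remove the constant by scaling $G$.

By (A2), $\mathcal K_1$ meets the range of $X$ only in zero. It remains to see that this range has finite codimension in $\mathcal K$. For $v\in\mathcal K$, the function $T_1v$ lies in the finite dimensional kernel of $P$. The function $T_2v$ has poles of bounded order at fixed points. Thus, finitely many linear conditions ensure that $T_1v=0$ and that $\psi:=a_1^{-k}T_2v$ is analytic. In this case, $v=X\psi$ by (5). □

## 4. AN INEXACT SQP METHOD FOR GENERAL ANALYTIC DAES

Let $\mathcal P_M$ be the space of $\mathbb R^n$-valued polynomials of degree at most $M$, equipped with the $L^2$ norm. For a linear functional $g$, we denote the norm of its restriction to $\mathcal P_M$ by $|g|_M$. This is the Euclidean norm of its values on the normalized Legendre basis.

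Given $N$, let $t_i,\omega_i$ be the nodes and weights of the Gauss–Legendre rule with $4N+1$ points. For $y$ close to $y^*$ in $C^1$, we set

$$
\begin{aligned}
J_N(y)&:=\sum_i\omega_if_0(t_i,y(t_i),\dot y(t_i))+r_0(y(-1),y(1)),\\
H_N(y)&:=\Big(\big(\sqrt{\omega_i}\,f(t_i,y(t_i),\dot y(t_i))\big)_i,\ r(y(-1),y(1))\Big).
\end{aligned}
$$

One step of the method takes an iterate and a bound $\varepsilon=e^{-\ell}$ on its error.

1. Set $N:=\lceil\ell\log\ell\rceil$, and let $y$ be the $L^2$ projection of the iterate onto $\mathcal P_N$. Evaluate $\gamma:=H_N(y)$, $A:=H_N'(y)$, and $g:=J_N'(y)$.

2. Compute the multiplier $\lambda$ that minimizes
$$|g+\lambda^TA|_{3N}^2+\varepsilon^2|\lambda|^2,\tag{7}$$
and form the Hessian $W:=J_N''(y)+\lambda^TH_N''(y)$.

3. Compute the step $d\in\mathcal P_N$ and the vector $\mu$ that minimize
$$|g+(\lambda+\mu)^TA+W(d,\cdot)|_{2N}^2+|\gamma+Ad|^2+\varepsilon^2\big(\|d\|^2+|\mu|^2\big).\tag{8}$$
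The new iterate is $y^+:=y+d$.

Starting from $y^0$ and $\varepsilon_0=e^{-\ell_0}$, we obtain $y^{k+1}$ from $y^k$ by one step with $\varepsilon_k=e^{-\ell_k}$, where

$$
\ell_{k+1}:=2\ell_k-\frac{\ell_k}{(\log\ell_k)^2}.\tag{9}
$$

Both (7) and (8) are uniquely solvable linear least-squares problems. If $\chi$ and $\vartheta$ denote the two residuals in (8), then $(d,\lambda+\mu)$ is a KKT point of the relaxed quadratic program

$$
\underset{d\in\mathcal P_{2N}}{\text{minimize}}\quad(g-\chi)d+\tfrac12W(d,d)\qquad\text{subject to:}\quad\gamma+Ad=\vartheta.
$$

Up to the damping term, the method thus selects the smallest relaxation that admits an SQP step of degree $N$.

For the analysis, let Assumption 2.1 hold. We apply Theorem 3.1 to $L$ and to the operator $\tilde L$ obtained by appending $G$ to $D$. This gives maps $R$ and $\tilde R$, with common constants $q$ and $\delta_0$. We decrease $\delta_0$ so that $y^*$ and the coefficients of $J',J'',L,H'',G$ are holomorphic near $E_{\delta_0}$. With $\theta:=q/(q+1)<1$, we use the following conventions.

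- The notation $\alpha\lesssim\beta$ means $\alpha\le\exp(CN^\theta)\beta$. The symbol $\tilde O(\beta)$ denotes a term whose norm is $\lesssim\beta$.
- The letter $\tau$ denotes a bound of the form $Ce^{-N/C}$, which may change from line to line.
- A family of functions indexed by $N$ has *level* $j$ if $\|x\|_\delta\le C_\delta e^{jN\delta_0}$ for every $\delta<\delta_0$. Vectors are regarded as constant functions.

Constants may depend on the problem and on the constants in the hypotheses, but not on $N$. We always assume that $\varepsilon$ is sufficiently small. Since $N^\theta=o(\ell)$ and $\ell=o(N)$,

$$
\exp(CN^\theta)\,\varepsilon\to0\qquad\text{and}\qquad\tau\le\varepsilon^3.\tag{10}
$$

We abbreviate $\bar g:=J_N'(y^*)$ and $\bar A:=H_N'(y^*)$. The weights $\omega_i$ are positive and sum to two. Hence, the first three derivatives of $J_N$ and $H_N$ are bounded with respect to the $C^1$ norm near $y^*$, uniformly in $N$.

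We also need three classical inequalities [21]. If $\Pi_M$ truncates the Chebyshev series at degree $M\ge1$ and $p\in\mathcal P_M$, then

$$
\|x-\Pi_Mx\|_{\delta'}\le\frac{2e^{-M(\delta-\delta')}}{\delta-\delta'}\|x\|_\delta,\qquad
\|p\|_\delta\le e^{M\delta}\max_I|p|,\qquad
\|p\|_{C^1}\le CM^C\|p\|_{H^{-s}}.\tag{11}
$$

The last one follows from Markov's inequality by testing $p$ with $(1-t^2)^sp$.

**Lemma 4.1**
Let $j\in\{0,1,2,3\}$.

(i) Polynomials in $\mathcal P_{jN}$ of bounded $L^2$ norm have level $j$. Levels add under multiplication and are preserved by $L$ and $G$. If $Lx$ has level $j$, then so has $Rx$.

(ii) If $x$ has level $j$, then $\|x-\Pi_{(j+1)N}x\|_{C^1}\le\tau$.

(iii) If $Lx$ has level $j$, then $\|Rx\|_{C^1}\lesssim\|Dx\|_{H^{-s}}+|Bx|+\tau$.

(iv) If $x$ has level $j$, then $|\bar gx-J'x|\le\tau$ and
$$\|Rx\|_{C^1}\lesssim|\bar Ax|+\tau.\tag{12}$$
If $v$ has level one, then $|J_N''(y^*)(v,v)-J''(v,v)|\le\tau$.

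Statements (i) and (iii) also hold for $\tilde L$ and $\tilde R$.

*Proof*
Statement (i) follows from (11), Cauchy's estimate, and (4) with fixed $\delta'<\delta<\delta_0$.

For (ii), we use (11) with $\delta=0.9\delta_0$ and $\delta'=0.1\delta_0$. Since $0.8(j+1)>j$, the truncation error is at most $\tau$ on $E_{0.1\delta_0}$, and hence in $C^1$.

For (iii), put $\eta:=N^{-1/(q+1)}$, so that $N\eta=\eta^{-q}=N^\theta$. We have just seen that $Dx$ differs by at most $\tau$ on $E_{2\eta}$ from a polynomial of degree at most $4N$. Thus, (11) gives

$$\|Dx\|_{2\eta}\lesssim\|Dx\|_{H^{-s}}+\tau.$$

We now apply (4) with $\delta'=\eta$ and $\delta=2\eta$, followed by Cauchy's estimate.

For (iv), the integrands of $J'x$ and $J''(v,v)$, as well as $Dx$, are uniformly within $\tau$ of polynomials of degree at most $4N$. The quadrature rule integrates these polynomials and their squares exactly. This proves the two quadrature estimates and $\|Dx\|+|Bx|\le2|\bar Ax|+\tau$. Then (12) follows from (iii). □

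The next lemma takes the place of a multiplier rule for (1).

**Lemma 4.2**

(i) There is a vector $\lambda^*$ with $|\lambda^*|\lesssim1$ and $|\bar g+\lambda^{*T}\bar A|_{3N}\le\tau$.

(ii) Let $\lambda$ and $\sigma:=\bar g+\lambda^T\bar A$ satisfy
$$|\lambda|\lesssim1,\qquad|\sigma|_{3N}\lesssim\varepsilon.\tag{13}$$
Then there is a vector $\mu^*$ with $|\mu^*|\lesssim\varepsilon$ and $|\sigma+\mu^{*T}\bar A|_{2N}\le\tau$.

*Proof*
Suppose that a linear functional $\varphi$ on $\mathcal P_M$ satisfies $|\varphi x|\le\alpha|\bar Ax|+\tau\|x\|$. The Hahn–Banach theorem, applied on the graph of $\bar A$, gives a vector $\nu$ with $|\nu|\le\alpha$ and $|\varphi+\nu^T\bar A|_M\le\tau$. It therefore suffices to prove estimates of this form.

Let $x\in\mathcal P_{3N}$ with $\|x\|=1$. Since $x-Rx\in\mathcal K$, condition (A1) gives $J'x=J'Rx$. Lemma 4.1(iv) yields $|\bar gx|\lesssim|\bar Ax|+\tau$, which proves (i).

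Now let $x\in\mathcal P_{2N}$ with $\|x\|=1$. The function $v:=x-Rx\in\mathcal K$ has level two. It satisfies $\bar Av=0$ and $|\bar gv|\le\tau$. By Lemma 4.1(ii),

$$\sigma x=\sigma(\Pi_{3N}Rx)+O(\tau).$$

Hence, (12) and (13) give $|\sigma x|\lesssim\varepsilon|\bar Ax|+\tau$, which proves (ii). □

The multipliers may be non-unique and unbounded as $N\to\infty$. Nevertheless, each of them provides a suitable Hessian.

**Lemma 4.3**
Let $\lambda$ satisfy (13), and put $\bar W:=J_N''(y^*)+\lambda^TH_N''(y^*)$.

(i) If $v\in\mathcal K$ has level one, then $\|v\|_{C^1}^2\lesssim\bar W(v,v)+\tau$.

(ii) For all $u\in\mathcal P_N$ and all vectors $\nu$,
$$\|u\|\lesssim|\bar W(u,\cdot)+\nu^T\bar A|_{2N}+|\bar Au|+\tau|\nu|.\tag{14}$$

*Proof*
Let $v\in\mathcal K$ have level one. We take the function $w$ from (A1) and replace it by $Rw$, which leaves $Lw=-H''(v,v)$ unchanged. The right-hand side has level two. By Lemma 4.1(i) and (iii), $w$ has level two and

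$$
\|w\|_{C^1}\lesssim\|v\|_{C^1}^2+\tau,\qquad\text{hence}\qquad Q(v)\lesssim\|v\|_{C^1}^2+\tau.\tag{15}
$$

Next, we bound $Q(v)$ from below. Put $v_2:=\tilde Rv$ and $v_1:=v-v_2$. Since $\tilde Lv_2=\tilde Lv$, we have $v_2\in\mathcal K$ and $v_1\in\mathcal K_1$. The function $v_2$ has level one. Lemma 4.1(iii) and (A3) give

$$\|v_2\|_{C^1}\lesssim\|Gv\|_{H^{-s}}+\tau\le Q(v)^{1/2}+\tau.$$

By (A2), $Q^{1/2}$ is a norm on $\mathcal K$. On the finite dimensional space $\mathcal K_1$, it is equivalent to the $C^1$ norm. Using (15) for $v_2$, we find

$$\|v_1\|_{C^1}\le C\big(Q(v)^{1/2}+Q(v_2)^{1/2}\big)\lesssim Q(v)^{1/2}+\tau.$$

Together, these estimates show that

$$\|v\|_{C^1}^2\lesssim Q(v)+\tau.\tag{16}$$

The identity $H_N''(y^*)(v,v)=-\bar Aw$ holds exactly. Hence, Lemma 4.1(iv) gives

$$
\bar W(v,v)=J_N''(y^*)(v,v)+\bar gw-\sigma w=Q(v)-\sigma w+O(\tau).
$$

Approximating $w$ in $\mathcal P_{3N}$ and using (13) and (15), we obtain $|\sigma w|\lesssim\varepsilon\|v\|_{C^1}^2+\tau$. By (10), this term can be absorbed in the left-hand side of (16). This proves (i).

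For (ii), we may assume $\|u\|=1$ by homogeneity in $(u,\nu)$. Let $\Delta$ denote the right-hand side of (14). The function $v:=u-Ru\in\mathcal K$ has level one, and (11) and (12) give $\|Ru\|_{C^1}+\|v\|_{C^1}\lesssim1$. Put $p:=\Pi_{2N}v$. Since $\bar Av=0$ and $\|v-p\|_{C^1}\le\tau$,

$$
\bar W(v,v)=\big(\bar W(u,p)+\nu^T\bar Ap\big)-\bar W(Ru,v)+O\big(\tau(1+|\nu|)\big).
$$

Thus, $|\bar W(v,v)|\lesssim\Delta+\tau$. We also have $\|Ru\|^2\lesssim\|Ru\|\lesssim\Delta+\tau$. With (i), it follows that

$$1\le2\|v\|^2+2\|Ru\|^2\lesssim\Delta+\tau.$$

The term $\tau$ can be absorbed on the left, which proves (14). □

We call the data of a step *$\varepsilon$-accurate* if the evaluated values and first derivatives of $f_0,r_0,f,r$ have errors of at most $\varepsilon^2$, and their second derivatives have errors of at most $\varepsilon$.

**Proposition 4.1**
Let $\varepsilon$ be sufficiently small, and let the current iterate have $L^2$ distance at most $\varepsilon$ from $y^*$. Then a step with $\varepsilon$-accurate data is well defined, and

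$$\|y^+-y^*\|_{C^1}\le\exp(CN^\theta)\,\varepsilon^2.\tag{17}$$

*Proof*
Put $\bar y:=\Pi_Ny^*$, so that $\|\bar y-y^*\|_{C^1}\le\tau$. The projected iterate satisfies $\|y-\bar y\|\le\varepsilon+\tau$. By (11), $\|y-y^*\|_{C^1}\lesssim\varepsilon$, so all functions can be evaluated. Moreover,

$$|g+\nu^TA-\bar g-\nu^T\bar A|_{3N}\lesssim(1+|\nu|)\,\varepsilon\qquad\text{for all }\nu.$$

With the vector $\lambda^*$ from Lemma 4.2(i), the value of (7) is therefore $\lesssim\varepsilon^2$. The minimizer $\lambda$ does at least as well, and hence satisfies (13). Let $\sigma$, $\mu^*$, and $\bar W$ be the associated quantities from Lemmas 4.2 and 4.3.

Consider any pair $(d,\mu)$ with $d\in\mathcal P_N$ and $\|d\|+|\mu|\lesssim\varepsilon$, and put $u:=y+d-\bar y\in\mathcal P_N$. Taylor expansion at $y^*$, where $H_N(y^*)=0$, gives

$$
\begin{aligned}
\gamma+Ad&=\bar Au+\tilde O(\varepsilon^2),\\
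g+(\lambda+\mu)^TA+W(d,\cdot)&=\sigma+\mu^T\bar A+\bar W(u,\cdot)+\tilde O(\varepsilon^2)\\
&=(\mu-\mu^*)^T\bar A+\bar W(u,\cdot)+\tilde O(\varepsilon^2).
\end{aligned}\tag{18}
$$

The last two lines are understood in the norm $|\cdot|_{2N}$. The data errors are contained in the remainders.

For $d=\bar y-y$ and $\mu=\mu^*$, we have $u=0$, so the value of (8) is $\lesssim\varepsilon^4$. The minimizer of (8) consequently satisfies $\|d\|+|\mu|\lesssim\varepsilon$, and both of its residuals are $\tilde O(\varepsilon^2)$. Applying (18) to the minimizer, we obtain

$$|\bar Au|+|\bar W(u,\cdot)+(\mu-\mu^*)^T\bar A|_{2N}\lesssim\varepsilon^2.$$

Now (14) gives $\|u\|\lesssim\varepsilon^2$. Since $y^+-y^*=u+(\bar y-y^*)$, estimate (17) follows from (10) and (11). □

We can now prove the main result.

**Theorem 4.1**
Let Assumption 2.1 hold. Then there is an $\varepsilon_*>0$ with the following property. If $0<\varepsilon_0\le\varepsilon_*$ and $\|y^0-y^*\|\le\varepsilon_0$, then the method (7)–(9) is well defined and converges R-quadratically:

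$$
\|y^k-y^*\|_{C^1}\le\varepsilon_k\le\varepsilon_0^{\,2^{k-1}}\qquad\forall k\ge1.
$$

This remains true if the data of step $k$ are only $\varepsilon_k$-accurate.

*Proof*
Since $\theta<1$, we have $\sqrt2\exp(CN^\theta)\le\exp(\ell/(\log\ell)^2)$ for all large $\ell$. By (9), (17), and induction, the error of $y^{k+1}$ is at most $\varepsilon_{k+1}$, both in $C^1$ and in $L^2$.

If $\ell_0$ is large enough, then $\ell_k\ge(3/2)^k\ell_0$, and therefore $\sum_k(\log\ell_k)^{-2}\le1$. It follows that

$$
\ell_k=2^k\ell_0\prod_{j<k}\Big(1-\frac1{2(\log\ell_j)^2}\Big)\ge2^{k-1}\ell_0.\qquad□
$$

**Corollary 4.1**

(i) In the setting of Theorem 4.1, an accuracy $e^{-\ell}<\varepsilon_0$ is reached after $O(\log\ell)$ steps. They use $O(\ell\log\ell)$ point evaluations of the model and its first two derivatives. Given the quadrature rules, they use $O((\ell\log\ell)^3)$ arithmetic operations. These constants depend only on the dimensions of $y$, $f$, and $r$.

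(ii) In the same setting, if all evaluations have errors of at most $\eta\le\varepsilon_0^2$, then an accuracy $\eta^{1-o(1)}$ is attained as $\eta\to0$.

(iii) Let $y^*$ be an analytic solution of any analytic DAE boundary value problem $H(y)=0$. If the linearized problem has no nonzero analytic solution, then the conclusions of Theorem 4.1 hold with $J=0$.

*Proof*
The numbers $\ell_k$ grow geometrically, and each step solves two least-squares problems of size $O(N)$. This gives (i). For (ii), we iterate while $\varepsilon_k>\sqrt\eta$, take one last step with $\varepsilon=\sqrt\eta$, and use (17). In (iii), we have $\mathcal K=\{0\}$, so (A1)–(A3) hold trivially. □

The same estimates show that Assumption 2.1 is a sufficient optimality condition within the analytic class.

**Corollary 4.2**
Let Assumption 2.1 hold, and let $\delta>0$. Then $J(y)>J(y^*)$ for all feasible $y\ne y^*$ for which $\|y-y^*\|_\delta$ is sufficiently small.

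*Proof*
Put $\varepsilon:=\|y-y^*\|$, choose $N$ as in Step 1, and let the constants depend on $\delta$. The polynomial $u:=\varepsilon^{-1}\Pi_N(y-y^*)$ satisfies $\|y-y^*-\varepsilon u\|_{C^1}\le\tau$. Since $H_N(y)=0$, we have $|\bar Au|\lesssim\varepsilon$. By (12), the function $v:=u-Ru\in\mathcal K$ satisfies $\|u-v\|_{C^1}\lesssim\varepsilon$ and $\|v\|\ge1/2$.

The integrands of $J(y)$ and $J(y^*)$ are bounded on a fixed ellipse, so their quadrature errors are at most $\tau$. Expanding $J_N+\lambda^{*T}H_N$ at $y^*$ gives

$$J(y)-J(y^*)=\tfrac12\varepsilon^2\bar W(v,v)+\tilde O(\varepsilon^3).$$

This is positive by Lemma 4.3(i) with $\lambda=\lambda^*$ and by (10). □

*Remark 4.1*

(i) The method uses none of the quantities $q$, $s$, $G$, $\delta_0$. Its only parameter is the error bound $\varepsilon_0$. The index and the singularities affect the threshold $\varepsilon_*$, for which we have no explicit estimate. They do not affect the rate or the operation count.

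(ii) The number of evaluations is optimal up to the factor $\log\ell$, in the worst case over bounded analytic data. Indeed, consider the equation $y=b(t)$. At $M$ points $t_i$, the functions $b=\pm\prod_i((t-t_i)/4)^3$ vanish with their first two derivatives. They are bounded by one on a fixed ellipse, while $\max_I|b|\ge8^{-3M}$.

(iii) In contrast to [3], the method is of collocation type and uses the partial derivatives with respect to all variables. We prove R-quadratic convergence only. For index-one problems, [3] obtains q-quadratic convergence without analyticity.

## 5. TEST EXAMPLES

The following examples show what Assumption 2.1 admits and what it excludes. They are checked by hand, and we do not report numerical experiments.

### 5.1. Passage through a fold

Consider

$$
\text{minimize}\ \int_Iu^2\,dt\qquad\text{subject to:}\quad\dot x=2t+u,\qquad0=z^2-x,
$$

with the solution $(x^*,z^*,u^*)=(t^2,t,0)$. The algebraic equation is singular at $t=0$. If $u=0$ and $x(-1)$ is slightly smaller than one, the DAE has no real solution on $I$. A shooting method is therefore undefined at points arbitrarily close to the solution.

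The linearized constraints are $(\dot v_x-v_u,\ 2tv_z-v_x)$. They map onto $\mathcal A^2$, and $J'=0$, so (A1) holds. We have $Q(v)=2\|v_u\|^2$. If $v\in\mathcal K$ and $v_u=0$, then $2tv_z=v_x$ is constant, and thus $v=0$. Hence, (A2) and (A3) hold with $Gv=v_u$, and Theorem 4.1 applies.

### 5.2. A problem without a perturbation index and without multipliers

Consider

$$
\text{minimize}\ \ x(1)-x(-1)+\int_Ip^2\,dt\qquad\text{subject to:}\quad t^3\dot x-2x-x^2=p,\qquad\dot p=0,
$$

at $y^*=0$. Comparing lowest order Taylor coefficients shows that $t^3\dot v=2v$ has no nonzero analytic solution. Thus, $\mathcal K$ consists of the constant pairs with $v_p=-2v_x$. On this line, $J'$ vanishes, the correction $w$ can be chosen constant, and $Q(v)=4v_p^2$. Hence, Theorem 4.1 applies.

Let $\psi(t):=\exp(-t^{-2})$ for $t>0$ and $\psi(t):=0$ otherwise. The smooth pair $(\psi,0)$ solves the linearized constraints, but $J'(\psi,0)=1/e$. Polynomials are dense in $C^\infty(I)$, so no distribution can be a Lagrange multiplier. For the same reason, the distance to $\mathcal K$ cannot be bounded by finitely many derivatives of the residual. In this example, optimality is meant in the analytic class, as in Corollary 4.2.

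A variant shows that no exponent $\theta<1$ serves for all DAEs. The operator $t^{2k+1}\frac{d}{dt}-2k$ has trivial analytic kernel, so $R$ is the identity. It annihilates $\exp(-t^{-2k})$, whose $j$-th derivative is bounded by $C^{j+1}(j!)^{1+1/(2k)}$. By Jackson's theorem [21], polynomials of degree $N$ approximate this function in $C^1$ with error $O(\exp(-cN^{2k/(2k+1)}))$ for some $c>0$. Thus, (12) requires $\theta\ge2k/(2k+1)$.

### 5.3. The role of condition (A3)

Finally, consider minimizing $x(1)$ subject to $t\dot x+x=u^2$, at $y^*=0$. Here, $\mathcal K=\{v:v_x=0\}$ and

$$Q(v)=2\int_0^1v_u^2\,dt.$$

Conditions (A1) and (A2) hold. However, the objective does not depend on the control on $[-1,0]$, which is determined only by analytic continuation.

If $G$ has a finite dimensional kernel in $\mathcal K$, it does not annihilate every smooth control supported in $(-1,0)$. Polynomial approximations of such a control violate the inequality in (A3). Thus, (A3) does not follow from (A1) and (A2) in general.

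## 6. CONCLUSIONS AND OUTLOOK

For analytic data and an analytic solution that satisfies the second order conditions (A1)–(A3), local R-quadratic convergence requires no index or rank assumption on the DAE. Theorem 3.1 provides a stability estimate for every linear analytic DAE. Theorem 4.1 uses it to prove convergence of a relaxed SQP method whose cost is polylogarithmic in the inverse accuracy.

Analyticity of the solution is an assumption, and it can fail at singular points or at junctions inside a stage. Inequality constraints with unknown switching structure, a computable choice of $\varepsilon_0$, globalization, and the practical performance of the method remain to be studied.

## REFERENCES

1. Bock HG, Eich E, Schlöder JP. Numerical solution of constrained least squares boundary value problems in differential-algebraic equations. In *Numerical Treatment of Differential Equations*, Strehmel K (ed.). Teubner: Leipzig, 1988.
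2. Leineweber DB. *Efficient Reduced SQP Methods for the Optimization of Chemical Processes Described by Large Sparse DAE Models*. VDI Verlag: Düsseldorf, 1999.
3. Houska B, Diehl M. A quadratically convergent inexact SQP method for optimal control of differential algebraic equations. *Optimal Control Applications and Methods* 2012. DOI: 10.1002/oca.2026.
4. Schulz VH, Bock HG, Steinbach MC. Exploiting invariants in the numerical solution of multipoint boundary value problems for DAE. *SIAM Journal on Scientific Computing* 1998; **19**:440–467.
5. Kunkel P, Mehrmann V. Optimal control for unstructured nonlinear differential-algebraic equations of arbitrary index. *Mathematics of Control, Signals, and Systems* 2008; **20**:227–269.
6. Martens B, Gerdts M. Convergence analysis for approximations of optimal control problems subject to higher index differential-algebraic equations and mixed control-state constraints. *SIAM Journal on Control and Optimization* 2020; **58**:1–33.
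7. Hanke M, März R, Tischendorf C. Least-squares collocation for higher-index linear differential-algebraic equations: estimating the instability threshold. *Mathematics of Computation* 2019; **88**:1647–1683.
8. Hanke M, März R. A least-squares collocation method for nonlinear higher-index differential-algebraic equations. arXiv:1903.08916, 2019.
9. Koch O, März R, Praetorius D, Weinmüller E. Collocation methods for index 1 DAEs with a singularity of the first kind. *Mathematics of Computation* 2010; **79**:281–304.
10. Hager WW, Hou H, Rao AV. Convergence rate for a Gauss collocation method applied to unconstrained optimal control. arXiv:1507.08263, 2015.
11. Neuenhofen MP, Kerrigan EC. Dynamic optimization with convergence guarantees. arXiv:1810.04059, 2018.
12. Shi K, Kerrigan EC, Evangelou SA. An efficient integrated residual integrator for direct multiple shooting in optimal control. arXiv:2612.39123, 2026.
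13. Marsh HC, Karpenko M, Gong Q. A pseudospectral approach to high index DAE optimal control problems. arXiv:1811.12582, 2018.
14. Komatsu H. On the index of ordinary differential operators. *Journal of the Faculty of Science, University of Tokyo, Section IA* 1971; **18**:379–398.
15. Malgrange B. Sur les points singuliers des équations différentielles. *L'Enseignement Mathématique* 1974; **20**:147–176.
16. Ilchmann A, Mehrmann V. A behavioral approach to time-varying linear systems. Part 1: general theory. *SIAM Journal on Control and Optimization* 2005; **44**:1725–1747.
17. Moser J. A new technique for the construction of solutions of nonlinear differential equations. *Proceedings of the National Academy of Sciences of the USA* 1961; **47**:1824–1831.
18. Zehnder E. Generalized implicit function theorems with applications to some small divisor problems, I. *Communications on Pure and Applied Mathematics* 1975; **28**:91–140.
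19. Wright SJ. Superlinear convergence of a stabilized SQP method to a degenerate solution. *Computational Optimization and Applications* 1998; **11**:253–275.
20. Yamashita N, Fukushima M. On the rate of convergence of the Levenberg–Marquardt method. *Computing Supplementum* 2001; **15**:239–249.
21. DeVore RA, Lorentz GG. *Constructive Approximation*. Springer: Berlin, 1993.
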